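# The Price of Valid Hypothesis Tests in Adaptive Data Gathering

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a fixed design, the $z$-scores of $K$ Gaussian arms are independent standard normals. This fails when a bandit algorithm gathers the data. We determine, up to logarithmic factors, how much regret it costs to restore it. Bringing the joint law of the $z$-scores within total variation distance $\rho$ of the standard normal, so that every test based on them keeps its level, has minimax regret $\tilde\Theta(K^{3/4}\sqrt{T/\rho})$ over long horizons $T$. For tests involving $d$ arms the rate is $\tilde\Theta(d^{1/4}\sqrt{KT/\rho})$. The case $d=1$ is the optimal tradeoff between regret and Berry–Esseen error. Nearly all of this cost comes from the signs of the scores: with regret $\sqrt{KT}\,\mathrm{polylog}(K/\rho)$, the $K$ two-sided $p$-values can be made independent and uniform up to total variation $\rho$. Methods that make the allocation nearly independent of the data, such as differential privacy, need regret of order $\sqrt{KT}/\rho$. Our algorithm lets the allocation depend strongly on the data and conceals only the low-order moments of the inverse sample sizes.

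## 1 Introduction

Clinical trials and online experiments often shift their samples toward the treatments that look best so far. This benefits the participants, but it distorts the resulting dataset. An arm with unlucky early rewards is abandoned before its average recovers. Sample means become biased, and standard tests lose their nominal level.

Neel and Roth [NR18] proposed solving this problem at collection time, so that the data can support analyses the collector did not anticipate. They showed that a differentially private bandit algorithm has small bias, and that $p$-values computed from its data can be corrected through max-information. This leaves open the question behind their proposal. If the analyst is to run classical tests unchanged, and each test must keep its level up to an error $\rho$, how much regret must the collector pay?

We answer this question for stochastic bandits and for all tests that are functions of the arms' $z$-scores. These include tests and confidence intervals for a single arm, $\chi^2$ and maximum tests, the combinations of Fisher and Stouffer, and the usual multiple testing procedures.

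### 1.1 Our Results

Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(K/\rho)$ and nothing that depends on $T$. With no validity requirement, the minimax regret is $\Theta(\sqrt{KT})$ [LS20].

1. **Arbitrary tests.** For long horizons, the minimax regret of making every test of $d$ arms' $z$-scores valid up to $\rho$ is
$$\tilde\Theta\big(d^{1/4}\sqrt{KT/\rho}\big)$$
(Corollary 1 and Theorem 3). So at regret $M\sqrt{KT}$, the best Berry–Esseen error for one arm is $M^{-2}$ up to logarithms. Joint validity for all arms costs $K^{3/4}\sqrt T$ even when $\rho$ is a small constant.

2. **Two-sided tests.** With regret $\tilde O(\sqrt{KT})$, the whole vector of two-sided $p$-values can be brought within $\rho$ of uniform on $[0,1]^K$ (Corollary 1). For instance, an error of $T^{-100}$ costs only logarithmic factors.

3. **Independence is more expensive.** Making an arm's $z$-score $\rho$-close to a standard normal that is *independent* of its sample size requires regret $\Omega(\min\{T,\sqrt{KT}/\rho\})$ (Theorem 4). Hence a max-information argument cannot give the dependence on $\rho$ in either result above.

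4. **Other reward distributions.** These results concern Gaussian rewards. The upper bounds extend to bounded rewards and $t$-statistics, with an additional error that vanishes polynomially in $T$ (Theorem 5).

The results have limits. The test must be a fixed function of the scores, which excludes two-sample contrasts whose weights depend on the realized sample sizes. We do not treat contexts. Our logarithmic factors are large, so the algorithm establishes the rates but is not a practical proposal.

### 1.2 Related Work

One line of work changes the analysis. Nie et al. [NTTZ18] explain the negative bias of bandit sample means and propose a correction. Later methods debias or reweight the estimator [DMST18, HHZWA21], or widen the intervals so that they hold at all times [HRMS21]. Like [NR18], we instead place the burden on the collector.

A second line obtains central limit theorems from the stability condition of Lai and Wei [LW82], which asks that sample sizes concentrate. UCB is stable [KZ24], while many minimax optimal algorithms are not [PK25]. Chen and Lu [CL26] and Wang, Ye and Zhong [WYZ26] determine the tradeoff between regret and the variability of sample sizes.

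The closest papers give rates of convergence. Halder et al. [HSCPK26] prove a Berry–Esseen bound for a regularized algorithm. It decays no faster than $M^{-1/9}$ when their regret bound is $M\sqrt{KT}$. Wang, Chen and Lu [WCL26] show that UCB with bonus $M/\sqrt n$ shifts $z$-scores by order $1/M$, and that this leading term cancels in two-sided tests. The lower bounds in this literature concern stability or particular algorithms. Ours concern validity itself and apply to every algorithm.

Our proofs borrow three ideas. Woodroofe [W86, W89] used Stein's identity to expand the law of a sequentially sampled $z$-score, averaged over a prior. Lemma 4 and inequality (5) are versions of his device. Hermite expansions are a standard way to show that Gaussian mixtures with matching moments are close [CL11]. The outer loop of our algorithm is phased elimination [EMM06].

## 2 Preliminaries

### 2.1 Stochastic Bandit Problems

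There are $K\ge2$ arms and $T\ge K$ rounds. Arm $i$ has mean $\mu_i\in[0,1]$ and variance $\sigma_i^2$. A *Gaussian instance* has rewards $\mathcal N(\mu_i,1)$. We draw the rewards in advance as a *tableau* containing one i.i.d. sequence per arm. The $n$th pull of an arm reveals the $n$th entry of its sequence.

Algorithms know $T$, may be randomized, and pull each arm at least once. Let $N_i$ be the final count of arm $i$, so that $\sum_iN_i=T$. Let $\hat Y_i$ be the mean of all $N_i$ rewards of that arm. The regret and the $z$-scores are
$$\sum_i\big(\max_j\mu_j-\mu_i\big)\,\mathbb E N_i,\qquad Z_i=\sqrt{N_i}\,(\hat Y_i-\mu_i)/\sigma_i .$$
Worst-case regret is taken over Gaussian instances.

### 2.2 Valid Data Gathering

For a signed measure $\sigma$, let $\|\sigma\|$ be the total mass of $|\sigma|$. The total variation distance between two laws is half the norm of their difference.

**Definition 1.** An algorithm is *$(d,\rho)$-valid* if, on every Gaussian instance and for every set $I$ of at most $d$ arms, $(Z_i)_{i\in I}$ is within total variation distance $\rho$ of a standard normal vector. It is *two-sided $\rho$-valid* if, on every Gaussian instance, $(|Z_1|,\dots,|Z_K|)$ is within total variation distance $\rho$ of the absolute values of $K$ independent standard normals.

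Equivalently, under the null hypothesis, every test based on these statistics rejects with its classical probability up to $\pm\rho$.

We treat both notions together through a parameter $s\in\{1/2,1\}$. The *score* of arm $i$ means $Z_i$ when $s=1/2$, and $|Z_i|$ when $s=1$.

### 2.3 Sampling Plans

Suppose the first $k$ rewards of each arm in a set $A$ have been read, and let $W_i$ be the $z$-score of these rewards. If arm $i$ is now given a final count $n\ge4k$, its final $z$-score has conditional law
$$\mathcal N\big(\sqrt{k/n}\,W_i,\;1-k/n\big).$$
For the analysis we also allow $n=\infty$, which produces a fresh standard normal.

A *plan* is a finitely supported probability distribution $\lambda$ on vectors $(n_i)_{i\in A}$ with $4k\le n_i\le\infty$. It need not respect the horizon. Write $Q\lambda$ for the conditional joint law of the scores when the counts are drawn from $\lambda$. Extend $Q$ linearly to signed measures, and note that $\|Q\sigma\|\le\|\sigma\|$.

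## 3 Matching Moments Conceals Adaptivity

We first show that $Q\lambda$ is nearly determined by a few moments of the inverse counts. We then construct a small random perturbation that gives different allocations the same moments.

Fix an integer $m\ge2$ and put $\Lambda=100m^4$. Fix integers $k\ge m^2$ and $\bar n\ge\Lambda^4k$, and define
$$x(n)=(4k/n)^s\in[0,1],\qquad a=x(\bar n),\qquad q=\Lambda a .$$
Then $a\le2/\Lambda^2$ and $q\le2/\Lambda$. Let $H_j$ be the orthonormal Hermite polynomials, and put
$$\zeta_i=\sum_{j>m}2^{-j}|H_j(W_i)|.$$
If $W_i$ is standard normal, then $\mathbb E\zeta_i\le2^{-m}$.

**Lemma 1.** *Let $\sigma$ be a finitely supported signed measure on counts $n\ge 4k$ of arm $i$, with $\int x^p\,d\sigma=0$ for $p=0,\dots,m$. Then $\|Q\sigma\|\le\zeta_i\|\sigma\|$.*

*Proof.* By Mehler's formula (Appendix A), given count $n$, the density of $Z_i$ relative to the standard normal is
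$$\sum_{j\ge0}2^{-j}\,x(n)^{j/(2s)}H_j(W_i)H_j(z).\tag{1}$$
For $|Z_i|$, only the even terms remain. In both cases, every remaining term with $j\le m$ integrates to zero against $\sigma$. The other terms are bounded using $x\le1$ and the fact that $H_j$ has Gaussian $L^1$ norm at most one. ∎

**Lemma 2.** *There are integers $\gamma_1,\dots,\gamma_m\in[4k,\bar n]$ and polynomials $l_1,\dots,l_m$ of degree at most $m$ such that $l_j(x(\gamma_{j'}))=\mathbf 1\{j=j'\}$ and $|l_j(t)|\le4m^2t$ on $[0,1]$.*

*Proof.* Let $X=\{x(n):n\in[4k,\bar n]\cap\mathbb Z\}$. Its endpoints are $a$ and $1$, and its gaps are at most $1/(4k)$. So every point of $[0,1]$ is within $1/(4m^2)$ of $X$.

Choose the $\gamma_j$ to maximize $|\det(x(\gamma_j)^p)_{j,p=1}^m|$. Let $l_j$ be the corresponding interpolation basis for polynomials of degree at most $m$ that vanish at zero. Cramer's rule gives $|l_j|\le1$ on $X$. Markov's inequality $\|l_j'\|_\infty\le2m^2\|l_j\|_\infty$ then gives $\|l_j\|_\infty\le1+\|l_j\|_\infty/2$. Hence $\|l_j\|_\infty\le 2$ and $\|l_j'\|_\infty\le4m^2$. ∎

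Write $\Gamma=\{\gamma_1,\dots,\gamma_m\}$, and define
$$\nu=(1-q)\delta_\infty+\frac qm\sum_j\delta_{\gamma_j},\qquad \Theta\delta_n=\delta_\infty+\sum_j l_j(x(n))\,(\delta_{\gamma_j}-\delta_\infty).$$
The linear map $\Theta$ fixes measures on $\Gamma\cup\{\infty\}$ and preserves the integrals of $1,x,\dots,x^m$. Lemma 2 gives
$$|\Theta\delta_n-\delta_\infty|\le\frac{4m^3x(n)}q\,\nu,\qquad \|\Theta\delta_n\|\le1+8m^3x(n),\tag{2}$$
where the first inequality compares measures pointwise.

For several arms we apply $\Theta$ in each coordinate. Then $\Theta\lambda$ preserves the *mixed moments* $\int\prod_ix(n_i)^{\alpha_i}d\lambda$ for $\alpha\in\{0,\dots,m\}^A$, and is determined by them. Call a plan *$b$-light* if $\int\prod_{i\in A'}x(n_i)\,d\lambda\le b^{|A'|}$ for every $A'\subseteq A$.

A *lottery* is a probability distribution $p$ on outcomes $\omega\in(\Gamma\cup\{\infty\})^A$. Arm $i$ is *cut* if $\omega_i\in\Gamma$, in which case its final count is $\omega_i$. Otherwise it is *spared*. The next lemma says that a lottery can compensate for any light treatment of the spared arms. Part (b) also guarantees that some arm is left to use up the horizon.

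**Lemma 3.** *Let $1\le|A|\le2m$. For each outcome $\omega$, let $\mathcal R(\omega)$ be a plan that gives each cut arm the count $\omega_i$ and is $a$-light on the spared arms. Write $\mathcal Rp=\sum_\omega p(\omega)\mathcal R(\omega)$, and let $\nu^A$ be the product measure. There is a lottery $p\le2\nu^A$ with the following properties.*

*(a) If $A=\{i\}$, then $\Theta\mathcal Rp=\nu$ and $\|Q\mathcal Rp-Q\nu\|\le2\zeta_i$.*

*(b) If $|A|\ge2$, then $p$ always spares at least one arm. The measures $\Theta\mathcal Rp$ and $\nu^A$ have the same marginal on each proper subset of $A$, and*
$$\|\Theta\mathcal Rp-\nu^A\|\le2(2q)^{|A|},\qquad \|Q\mathcal Rp-Q\Theta\mathcal Rp\|\le8\sum_{i\in A}\zeta_i .$$

*Proof.* On signed measures over outcomes, use the norm $\|\sigma\|_*=\max_\omega|\sigma(\omega)|/\nu^A(\omega)$. Let $\mathcal E=\Theta\mathcal R-\mathrm{Id}$. Every measure in the range of $\mathcal E$ has total mass zero.

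In each spared coordinate, write $\Theta\delta_{n_i}=\delta_\infty+(\Theta\delta_{n_i}-\delta_\infty)$, and expand the product. By (2) and lightness, with $\kappa=4m^3a/q=1/(25m)$,
$$|\mathcal E\delta_\omega|\le\sum_{A'}\kappa^{|A'|}\;\nu^{A'}\otimes\delta_{\omega_{A\setminus A'}},$$
where $A'$ ranges over nonempty sets of spared arms. For each $A'$, summing $\nu^{A'}\otimes\delta_{\omega_{A\setminus A'}}$ against $\nu^A(\omega)$ gives at most $\nu^A$. Therefore
$$\|\mathcal E\|_*\le(1+\kappa)^{2m}-1\le0.1 .$$

For (a), take $p=(\mathrm{Id}+\mathcal E)^{-1}\nu$. It has mass one, and $\|p-\nu\|_*\le1/9$. Now apply Lemma 1 to $\mathcal Rp-\nu$.

For (b), define
$$\Pi\sigma=\sum_{\omega\in\Gamma^A}\sigma(\omega)\bigotimes_{i\in A}(\delta_{\omega_i}-\delta_\infty).$$
This measure agrees with $\sigma$ on $\Gamma^A$, and its marginal on every proper subset of $A$ is zero. At an outcome that spares $t\ge1$ arms,
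$$|\Pi\sigma|\le\Big(\frac q{1-q}\Big)^t\|\sigma\|_*\,\nu^A\le0.1\,\|\sigma\|_*\,\nu^A .$$
So $\|\mathcal E(\mathrm{Id}-\Pi)\|_*\le0.11$. The equation $\sigma=\nu^A-\mathcal E(\sigma-\Pi\sigma)$ therefore has a solution with $\|\sigma-\nu^A\|_*\le1/8$.

Put $p=\sigma-\Pi\sigma$. It has mass one, vanishes on $\Gamma^A$, and lies between $\nu^A/2$ and $2\nu^A$ elsewhere. Moreover,
$$\Theta\mathcal Rp=p+\mathcal Ep=\nu^A-\Pi\sigma,\qquad\|\Pi\sigma\|\le2(2q)^{|A|}.$$

For the last claim, replace $\delta_{n_i}$ by $\Theta\delta_{n_i}$ one coordinate at a time. Lemma 1 and (2) give
$$\|Q\mathcal Rp-Q\Theta\mathcal Rp\|\le2\sum_i\zeta_i\int\prod_j\big(1+8m^3x(n_j)\big)\,d\mathcal Rp .$$
By lightness and $p\le2\nu^A$, the integral is at most $2(1+8m^3(q+a))^{2m}\le2e^{0.64}<4$. ∎

### 3.1 An Elimination Algorithm with Lotteries

The inputs are $s$, an accuracy $\eta\in(0,1/10]$, and an integer $h\ge\sqrt{T/K}$. Put $m=\lceil8\log_2(K/\eta)\rceil$ and $B=\Lambda^2$. Let $J$ be the largest integer with $KhB^{J+3}\le T$. If $J<1$, the algorithm pulls the arms in round robin order. Otherwise define
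$$\Delta_\ell=B^{-\ell},\qquad k_\ell=(J-\ell+1)B^{2\ell+1},\qquad \bar n_\ell=hB^\ell,\qquad r_\ell=k_\ell/\bar n_\ell .$$
These satisfy
$$r_{\ell+1}\ge\frac B2r_\ell\quad(\ell<J),\qquad r_J\le\frac{T}{B^2Kh^2}\le B^{-2},\qquad K\bar n_J\le T/2.\tag{3}$$

Phase $\ell\in\{1,\dots,J\}$ is *quiet* if $r_\ell\le\eta^2/B^2$, and *corrected* otherwise. By (3), the quiet phases come first, and every corrected phase has $J-\ell+1\le m$. A subscript $\ell$ on $x,a,q,\nu$ refers to the construction above with $(k,\bar n)=(k_\ell,\bar n_\ell)$.

> **Algorithm 1.** Start with active set $A=[K]$. In phase $\ell=1,2,\dots$:
>
> 1. Pull each active arm until it has $k_\ell$ rewards. The *candidates* $S$ are the active arms whose empirical mean is within $2\Delta_\ell$ of the best active one. In phase $J$, let $S$ be a single empirically best active arm.
> 2. In a quiet phase, spare every arm. In a corrected phase, run the lottery below, and give each cut arm the count drawn for it.
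> 3. If at least two candidates are spared, they form the next active set. Otherwise this is the last phase, and one arm becomes the *absorber*. It is the spared candidate if there is one, and otherwise the first spared arm of the core defined below. All remaining spared arms get count $\bar n_\ell$.
>
> Finally, give the absorber all unassigned rounds. Pull every arm up to its count, without using the new rewards.

By (3), the absorber's count is at least $T/2\ge\bar n_J$. An arm last active in phase $\ell$ has count at least $4k_\ell$.

**Reference plans.** Suppose a corrected phase $\ell$ starts with active set $A$, and the counts of these arms must total $U$. We define a plan $\lambda_\ell(A,U)$ that does not depend on the rewards of this phase.

- If $|A|\ge m$, it is $\nu_\ell^A$.
- If $|A|<m$, it is the law of the counts that phase $\ell$ produces when $S$ consists of the first arm of $A$.

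For an outcome $\omega$ of phase $\ell$, let $\mathcal R(\omega)$ be the law of the counts of $A$ when any continuing arms draw their counts from the reference plan of phase $\ell+1$. These definitions are not circular, because no arm continues when $|S|=1$.

**The lottery.** There are two cases.

- *Many candidates, $|S|\ge2m$.* Each arm draws independently from Lemma 3(a), applied with spared plan $\nu_{\ell+1}$ for a candidate and $\delta_{\bar n_\ell}$ for any other arm. If fewer than $m$ candidates are spared, discard the draw and spare every arm.
- *Few candidates, $|S|<2m$.* Extend $S$, in index order, to a *core* $A_0\subseteq A$ of size $\min\{|A|,2m\}$. Arms outside the core draw independently from Lemma 3(a) with spared plan $\delta_{\bar n_\ell}$. Given these draws, the core draws from Lemma 3(b) with the plans $\mathcal R(\omega)$.

In both cases each arm is cut with probability at most $2q_\ell$.

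We check the lightness hypothesis of Lemma 3. A spared arm that does not continue has a fixed count of at least $\bar n_\ell$, so $x_\ell\le a_\ell$ for that arm. This settles the case $|S|=1$.

Next, every $\lambda_\ell(A,U)$ is $q_\ell$-light. This is clear for a product plan. If $|A|<m$, Lemma 3(b) gives the bound for proper subsets. For the full set, the absorber has $x_\ell\le a_\ell$, so
$$\int\prod_{i\in A}x_\ell(n_i)\,d\lambda_\ell\le a_\ell\sum_{j\in A}\int\prod_{i\ne j}x_\ell(n_i)\,d\lambda_\ell\le m\,a_\ell\, q_\ell^{|A|-1}\le q_\ell^{|A|}.$$
Finally, $x_\ell=(k_\ell/k_{\ell+1})^sx_{\ell+1}$, and
$$(k_\ell/k_{\ell+1})^s\,q_{\ell+1}=\Lambda B^{-s}a_\ell\le a_\ell.\tag{4}$$
So $\nu_{\ell+1}$ and the reference plans of phase $\ell+1$ are $a_\ell$-light with respect to $x_\ell$, as required.

**Theorem 1.** *Run Algorithm 1 on a Gaussian instance, and let $I$ be a set of $d$ arms. The total variation distance between the joint law of their scores and its fixed-design counterpart is at most*
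$$\frac12\Big(\eta\sqrt d+\mathbf 1\{s=\tfrac12\}\,\frac T{Kh^2}\Big).$$

**Remark 1.** The proof does not use how the candidates are chosen. It applies to any randomized rule that picks a nonempty $S\subseteq A$ from the rewards read so far, with $|S|=1$ in phase $J$.

*Proof.* Round robin is exactly valid, so assume $J\ge1$. We replace the corrected phases by their reference plans, starting from the last one, and then bound the effect of the quiet phases.

*Step 1: one corrected phase.* Fix the state and the rewards read through phase $\ell$. Let $p$ be the law of the whole lottery, let $\lambda=\lambda_\ell(A,U)$, and let $\zeta=\sum_{i\in A}\zeta_i$. We claim that
$$\|Q\mathcal Rp-Q\lambda\|\le16\zeta+2^{1-m}+16q_\ell^2\,\mathbf 1\{s=\tfrac12\}.$$

With many candidates, the draw is discarded only if more than half of $S$ is cut. This has probability at most $2^{|S|}(2q_\ell)^{|S|/2}\le2^{-m}$. Otherwise at least $m$ arms continue, and their reference plan is a product. So $\mathcal Rp$ is within norm $2^{1-m}$ of the product of the one-arm plans in Lemma 3(a). After applying $Q$, that product is within $2\zeta$ of $Q\nu_\ell^A=Q\lambda$.

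With few candidates and $|A|\ge m$, condition on the draws outside the core. By Lemma 3(b), the law of the core's scores is within $8\zeta+2(2q_\ell)^m$ of $Q\nu_\ell^{A_0}$. The latter law does not depend on those draws. The arms outside the core contribute a further $2\zeta$.

If $|A|<m$, the core is $A$, and both $\mathcal Rp$ and $\lambda$ come from Lemma 3(b). Hence
$$\|Q\mathcal Rp-Q\lambda\|\le16\zeta+\|\Theta\mathcal Rp-\Theta\lambda\| .$$
The last term is at most $16q_\ell^2$, since $|A|\ge2$.

When $s=1$, this last term is zero. The two plans have the same mixed moments whenever some exponent $\alpha_i$ is zero. Both are also supported on vectors with $\sum_{i\in A}n_i=U$, because any continuing set has fewer than $m$ arms. On such vectors,
$$\prod_in_i^{-\alpha_i}=\frac1U\sum_{j\in A}n_j\prod_in_i^{-\alpha_i}.$$
When all exponents are positive, this expresses a mixed moment through mixed moments of lower total degree. By induction all mixed moments agree, so $\Theta\mathcal Rp=\Theta\lambda$. This proves the claim.

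*Step 2: all corrected phases.* For a corrected phase $\ell$, let $\mathcal A_\ell$ be the process that follows the algorithm before phase $\ell$ and then draws any remaining counts from $\lambda_\ell(A,U)$. Let $\mathcal A_{J+1}$ be the algorithm itself.

To compare $\mathcal A_{\ell+1}$ with $\mathcal A_\ell$, condition on the history before phase $\ell$, the scores of the inactive arms, and the first $k_\ell$ rewards of the active arms. The active scores then have laws $Q\mathcal Rp$ and $Q\lambda$ respectively, so Step 1 applies. Extending the sum that defines $\zeta$ to all arms of the tableau shows that $\mathbb E\zeta\le K2^{-m}$.

There are at most $m$ corrected phases. When $s=1/2$, we have $q_\ell^2=4Br_\ell$, and $\sum_\ell r_\ell\le2r_J$. Let $\ell_0$ be the number of quiet phases. The score laws of $\mathcal A_{J+1}$ and $\mathcal A_{\ell_0+1}$ thus differ in norm by at most
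$$17Km2^{-m}+128Br_J\mathbf 1\{s=\tfrac12\}\le\frac\eta2+\mathbf 1\{s=\tfrac12\}\frac T{Kh^2}.$$

*Step 3: the quiet phases.* If $\ell_0=0$, then $\mathcal A_1$ is nonadaptive and we are done. Otherwise, condition on the history of the quiet phases in $\mathcal A_{\ell_0+1}$. Let $\tau\le\ell_0$ be the last phase in which arm $i$ was read. Its count is at least $4k_\tau$, and conditionally $\mathbb EN_i^{-1/2}\le\bar n_\tau^{-1/2}$. This is immediate if the count is already fixed. Otherwise it follows from (4) and Jensen's inequality.

Let $W_{i,\ell}$ be the $z$-score of the first $k_\ell$ tableau entries of arm $i$, and put
$$\xi_i^2=\sum_{\ell\le\ell_0}r_\ell\sum_{j\ge1}4^{1-j}H_j(W_{i,\ell})^2 .$$
Unconditionally, $\mathbb E\xi_i^2\le3\eta^2/B^2$. Given the count $n$, the density (1) has Gaussian $L^2$ distance from the constant $1$ at most
$$\sqrt{k_\tau/n}\,\Big(\sum_{j\ge1}4^{1-j}H_j(W_{i,\tau})^2\Big)^{1/2}.$$
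The average of this quantity over the count is at most $\xi_i$.

The $z$-scores are conditionally independent, except possibly within one group of fewer than $m$ arms that share a reference plan. For the independent arms in $I$, the relative entropy to the standard normal is at most the sum of the $\chi^2$ divergences, hence at most $\sum_{i\in I}\xi_i^2$. Pinsker's inequality bounds their contribution to the norm by $(2\sum_{i\in I}\xi_i^2)^{1/2}$.

For the group, condition on its counts and replace one coordinate at a time. This contributes at most $(m\sum_{i\in I}\xi_i^2)^{1/2}$. The expected total is at most
$$(\sqrt2+\sqrt m)\sqrt{3d}\;\eta/B\le\eta\sqrt d/2 .$$
Adding the bound from Step 2 and halving proves the theorem. ∎

Cutting the best arm is costly in early phases, when poor arms are still active, but in those phases $q_\ell$ is small. The resulting bound is proved in Appendix B.

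**Theorem 2.** *For 1-sub-Gaussian rewards, up to a power of $\log(K/\eta)$, Algorithm 1 has regret at most $Kh+T/h$ when $s=1$, and at most $Kh+T/(h\eta)$ when $s=1/2$.*

**Corollary 1.** *Let $\rho\le1/10$ and $1\le d\le K$. There is a $(d,\rho)$-valid algorithm with regret $\tilde O(d^{1/4}\sqrt{KT/\rho})$. There is a two-sided $\rho$-valid algorithm with regret $\tilde O(\sqrt{KT})$.*

*Proof.* For the first, take $s=1/2$, $\eta=\rho/\sqrt d$ and $h=\lceil\sqrt{T/(K\eta)}\rceil$. For the second, take $s=1$, $\eta=\rho/\sqrt K$ and $h=\lceil\sqrt{T/K}\rceil$. ∎

## 4 Arbitrary Hypothesis Tests Require Extra Regret

The two-sided bound matches the unconstrained minimax regret up to logarithms. We now show that the other bound in Corollary 1 is also tight.

**Theorem 3.** *There are absolute constants $c,C,\rho_0>0$ such that, if $\rho\le\rho_0$ and $T\ge CKd^{3/2}\rho^{-3}\ln(d/\rho)$, then every $(d,\rho)$-valid algorithm has worst-case regret at least*
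$$c\,d^{1/4}\sqrt{\frac{KT}{\rho\ln(d/\rho)}}.$$

**Remark 2.** Up to logarithms, the condition on $T$ says that the bound is below $K^{1/3}T^{2/3}$, the regret of explore-then-commit. For $d=1$, the proof uses only the distribution function of $Z_i$ at $0$ and $2$. So the bound then holds for Kolmogorov distance too.

The reason for the bound is as follows. Low regret forces $N_i^{-1/2}$ to fall as the mean of arm $i$ rises toward the best mean. This fall produces an excess of negative $z$-scores, which a sign test can accumulate over $d$ arms.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $g(z)=\Phi(-|z|)/2$ and $f=g/\phi$. Then $0<f\le1$, $f\ge1/5$ on $[-2,2]$, and almost everywhere
$$g'(z)=\phi(z)\big(\mathbf 1\{z\le0\}-\tfrac12\big).$$
In this section and the next, we write $\mu_i=1/2+t_i$ and $y_i=\hat Y_i-1/2$.

**Lemma 4.** *Fix an algorithm with worst-case regret at most $R$, an arm $i$, and values $t_j\le0$ for $j\ne i$. Let $\mathbb P_t$ denote the law when $t_i=t$.*

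*(a) For $0<t\le1/2$, we have $\mathbb P_t(N_i\le T/2)\le2R/(Tt)$.*

*(b) For any $v:[T]\to[0,1]$, the function $\Psi(t)=\mathbb E_t[v(N_i)N_i^{-1/2}f(Z_i)]$ satisfies*
$$\Psi'(t)=-\mathbb E_t\big[v(N_i)\big(\mathbf 1\{Z_i\le0\}-\tfrac12\big)\big].$$

*Proof.* Part (a) follows from $t\,\mathbb E_t[T-N_i]\le R$ and Markov's inequality.

For (b), the event $\{N_i=n\}$ is determined by the first $n$ rewards of arm $i$, the rewards of the other arms, and the algorithm's coins. Let $w_n(y)$ be its conditional probability given that those $n$ rewards average $1/2+y$. By sufficiency, $w_n$ does not depend on $t$. Thus
$$\Psi(t)=\sum_nv(n)\int g\big(\sqrt n(y-t)\big)\,w_n(y)\,dy,$$
and we differentiate under the integral. ∎

*Proof of Theorem 3.* At the cost of constants, assume $d\le K-1$. For a small absolute constant $c_1$, set
$$\epsilon=\frac{20000\rho}{\sqrt d},\qquad R^2=\frac{c_1KT}{\epsilon\ln(1/\epsilon)},\qquad\Delta=\frac K{R\epsilon^2},\qquad\theta=\frac{2R}{T\Delta}=\frac{2c_1\epsilon}{\ln(1/\epsilon)} .$$
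Given $c_1$, a small enough $\rho_0$ ensures that $\epsilon\le1/e$, $\theta\le10^{-3}$ and $R\ge\sqrt{2T}$. In particular, $\Delta^{-2}\le T/2$. A large enough $C$ ensures that $\Delta\le1/2$. Suppose, for a contradiction, that a $(d,\rho)$-valid algorithm has worst-case regret at most $R$.

*The prior.* Set $t_K=0$. Draw the other $t_i$ independently from the density $\pi(t)\propto e^{t/\Delta}$ on $[-\Delta,0]$, and note that $\pi\le2/\Delta$. Let $I$ consist of the $d$ arms $i<K$ with the smallest values of $\mathbb E[|t_i|N_i]$. These values average at most $2R/K$ over $I$.

Let $\mathcal D$ be the full history, and let $u_i=N_i^{-1/2}$. Given $\mathcal D$, the $t_i$ are independent, with densities $\pi_i(t\mid\mathcal D)\propto\pi(t)\phi((y_i-t)/u_i)$. Hence the variables $Z_i=(y_i-t_i)/u_i$ are conditionally independent.

Let $p_i=\mathbb P(Z_i\le0\mid\mathcal D)$. Integrate by parts, using the formula for $g'$ and $\pi'=\pi/\Delta$. Dropping the nonnegative boundary term at $-\Delta$ gives
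$$p_i-\frac12\ge\frac{u_i}\Delta\,\mathbb E[f(Z_i)\mid\mathcal D]-u_if(y_i/u_i)\,\pi_i(0\mid\mathcal D).\tag{5}$$

Put $n^*=(50/(\epsilon\Delta))^2$ and $G_i=\{\Delta^{-2}\le N_i\le n^*,\ 0<Z_i\le2\}$. Define
$$e_i=\frac\epsilon{250}\,\mathbb P(G_i\mid\mathcal D),\qquad b_i=\begin{cases}u_if(y_i/u_i)\,\pi_i(0\mid\mathcal D)&\text{if }u_i\le\Delta,\\ 1-p_i&\text{if }u_i>\Delta.\end{cases}$$
Then
$$p_i\ge\tfrac12+e_i-b_i.\tag{6}$$
For $u_i\le\Delta$, this follows from (5). For $u_i>\Delta$, it holds because $e_i=0$.

*The terms $b_i$ are small.* Fix the other means and a value $t\in[-\Delta,0]$, and put $\delta=\Delta-t$. On the event $\{N_i<\Delta^{-2},\ Z_i>0\}$, with $Z_i$ computed at $t$,
$$\frac{d\mathbb P_\Delta}{d\mathbb P_t}=\exp\big(\delta\sqrt{N_i}\,Z_i-\delta^2N_i/2\big)\ge e^{-2}.$$
By Lemma 4(a), therefore,
$$\mathbb E[b_i;\,u_i>\Delta]=\mathbb P(N_i<\Delta^{-2},\ Z_i>0)\le e^2\theta.\tag{7}$$

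For the other part, Bayes' rule gives
$$\mathbb E[b_i;\,u_i\le\Delta]=\pi(0)\,\mathbb E\big[u_if(Z_i)\mathbf 1\{u_i\le\Delta\}\mid t_i=0\big].$$
Counts above $T/2$ contribute at most $\sqrt{2/T}\le\theta\Delta/2$ to the expectation on the right. For the remaining counts, apply Lemma 4 with $v(n)=\mathbf 1\{\Delta^{-2}\le n\le T/2\}$:
$$\Psi(0)\le\Psi(\Delta)+\int_0^\Delta\min\{1,\theta\Delta/t\}\,dt\le\theta\Delta\big(2+\ln(1/\theta)\big).$$
Together with (7), this gives $\mathbb Eb_i\le13\,\theta\ln(e/\theta)$.

*The terms $e_i$ are large.* We have $\mathbb P(|t_i|<\Delta/50)\le0.04$. Since $n^*=2500R/(K\Delta)$, Markov's inequality shows that $\mathbb P(N_i>n^*)$ averages at most $0.08$ over $I$. Validity gives $\mathbb P(0<Z_i\le2)\ge0.47-2\rho$. With (7), it follows that $\mathbb P(G_i)$ averages at least $1/3$. Hence $\sum_{i\in I}\mathbb Ee_i\ge d\epsilon/750$.

*The test.* Let $V=\#\{i\in I:Z_i\le0\}$. Reject with probability $\frac12+\frac{V-d/2}{8\sqrt d}$, clipped to $[0,1]$. Let $F(p)$ be the rejection probability when the $d$ indicators are independent with means $p$. By symmetry, $F(\frac12,\dots,\frac12)=\frac12$. Every partial derivative of $F$ lies in $[0,1/(8\sqrt d)]$.

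On the box $[\frac12,\frac12+d^{-1/2}]^d$, every partial derivative is at least $3/(32\sqrt d)$. Indeed, by Chebyshev's inequality, the other $d-1$ indicators sum to within $2\sqrt d$ of $(d-1)/2$ with probability at least $3/4$. In that event no clipping occurs.

Since $0\le e_i\le d^{-1/2}$, inequality (6) gives
$$F(p)\ge\frac12+\frac3{32\sqrt d}\sum_{i\in I}e_i-\frac1{8\sqrt d}\sum_{i\in I}b_i .$$
Validity on each instance implies $\mathbb EF(p)\le\frac12+\rho$. Taking expectations and dividing by $\sqrt d$,
$$\frac\epsilon{20000}\ge\frac\epsilon{8000}-2\theta\ln(e/\theta).$$
But $\theta\ln(e/\theta)\le2c_1\epsilon\,(2+\ln(e/(2c_1)))$. This is a contradiction when $c_1$ is small enough. ∎

## 5 Max Information & the Cost of Independence

The corrections in [NR18] come from bounding the max-information between the tableau and the action history. If the $\beta$-approximate max-information is at most $\log_2(1+\beta)$, then this pair is within total variation distance $2\beta$ of an independent pair. Under independence, $Z_i$ is standard normal and independent of $N_i$. The next theorem shows that this consequence is already expensive for a single arm.

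**Theorem 4.** *Let $\rho\le1/10$. Suppose that, on every Gaussian instance and for every arm $i$, the law of $(N_i,Z_i)$ is within total variation distance $\rho$ of $\mathrm{Law}(N_i)\otimes\mathcal N(0,1)$. Then the worst-case regret $R$ is $\Omega(\min\{T,\sqrt{KT}/\rho\})$.*

*Proof.* Set every $t_j=0$, and let $n_0=\min\{2T/K,T/2\}$. At most half of the arms can have counts above $n_0$. So some arm $i$ has $\mathbb P_0(N_i\le n_0)\ge1/2$.

Apply Lemma 4 with $v(n)=\sqrt{n/n_0}\,\mathbf 1\{n\le n_0\}$. Then
$$\Psi(t)=n_0^{-1/2}\,\mathbb E_t[f(Z_i);\,N_i\le n_0],$$
and the hypothesis gives $|\Psi'|\le\rho$. Since $\mathbb P_0(|Z_i|>2)\le1/4$, we have $\Psi(0)\ge n_0^{-1/2}/20$.

Let $t=80R/T$. If $t>1/2$, then $R>T/160$. Otherwise, Lemma 4(a) gives $\Psi(t)\le n_0^{-1/2}/40$. Hence $80\rho R/T\ge n_0^{-1/2}/40$, which is the claimed bound. ∎

## 6 Validity Extends to Bounded Rewards

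Discrete rewards cannot produce scores that are close to normal in total variation, so some restriction on the test is needed. Call a test *regular* if its acceptance region meets every axis-parallel line in an interval. This includes all convex acceptance regions, and all tests that are monotone in the one-sided or the two-sided $p$-values.

**Theorem 5.** *Suppose that $\mathbb E|Y-\mu_i|^3\le\beta\sigma_i^3$ for a reward $Y$ of each arm $i$. Under Algorithm 1, every regular test of the scores of $d$ arms rejects with its nominal Gaussian probability, up to the error in Theorem 1 plus $O(d\beta(K/T)^{1/4})$.*

*If the rewards lie in $[0,1]$ and every $\sigma_i\ge\sigma_0>0$, the same holds for $t$-statistics, with additional error $O_{\sigma_0}(d(K/T)^{1/4}\log T)$.*

The algorithm does not need to know the variances or the test. The proof is in Appendix B.

## A Useful Facts

**Mehler's formula.** For $0\le t<1$, the density of $\mathcal N(tw,1-t^2)$ relative to $\mathcal N(0,1)$ is $\sum_jt^jH_j(w)H_j(z)$. The series converges in Gaussian $L^2$.

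**Markov's polynomial inequality.** A polynomial $P$ of degree at most $m$ satisfies $\max_{[0,1]}|P'|\le2m^2\max_{[0,1]}|P|$.

**Berry–Esseen bounds** (see [CGS11]). Let $S$ be a sum of $n$ i.i.d. variables with mean zero, variance one and third absolute moment at most $\beta$. Then $S/\sqrt n$ is within Kolmogorov distance $C\beta/\sqrt n$ of $\mathcal N(0,1)$. Also, $S$ can be coupled with $S'\sim\mathcal N(0,n)$ so that $\mathbb E|S-S'|\le C\beta$. Here $C$ is an absolute constant.

## B Missing Proofs

*Proof of Theorem 2.* If $J<1$, the regret is at most $T<B^4Kh$. Otherwise, fix an optimal arm $i^*$. Call phase $\ell$ *bad* if $i^*$ is cut in it, or if the mean of the first $k_\ell$ tableau entries of some arm is more than $\Delta_\ell$ from its expectation. Let $L$ be the first bad phase, with $L=J$ if there is none.

In every executed phase $\ell<L$, arm $i^*$ is a spared candidate, and all candidates have gap at most $4\Delta_\ell$. So every arm active in a phase $\ell\le L$ has gap at most $4\Delta_{\ell-1}$, and an absorber chosen before phase $L$ must be $i^*$.

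Any other arm whose count is fixed in a phase $\ell<L$ costs at most $4\Delta_{\ell-1}\bar n_\ell=4Bh$. The arms active in phase $L$ cost at most $4T\Delta_{L-1}$ together.

An estimation error occurs in phase $\ell$ with probability at most $2Ke^{-B(J-\ell+1)/2}\le(2B)^{-(J-\ell+1)}$. Therefore
$$\mathbb E\Delta_{L-1}\le2\Delta_{J-1}+2\sum_{\ell\text{ corrected}}q_\ell\Delta_{\ell-1}.$$
Maximality of $J$ gives $T\Delta_{J-1}<B^5Kh$. So the regret is at most
$$12B^5Kh+8T\sum_{\ell\text{ corrected}}q_\ell\Delta_{\ell-1}.$$

There are at most $m$ corrected phases, and each has $r_\ell\Delta_{\ell-1}=(J-\ell+1)B^2/h\le mB^2/h$. If $s=1$, then $q_\ell=4\Lambda r_\ell$. If $s=1/2$, then $q_\ell=2\Lambda\sqrt{r_\ell}\le2\Lambda Br_\ell/\eta$, because the phase is not quiet. Since $\Lambda$ and $B$ are polynomials in $m$, both bounds follow. ∎

*Proof of Theorem 5.* For round robin, the counts are fixed and the comparison below needs only the Berry–Esseen bound. So assume $J\ge1$, and put $k_0=0$.

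Let $X_{i,\ell}$ be the sum of the standardized tableau entries of arm $i$ in positions $k_{\ell-1}+1,\dots,k_\ell$. Independently across blocks, couple it with $X'_{i,\ell}\sim\mathcal N(0,k_\ell-k_{\ell-1})$ so that $\mathbb E|X_{i,\ell}-X'_{i,\ell}|\le C\beta$. Let $\tau_i$ be the last phase in which arm $i$ is active. With fresh standard normals $G_i$, put
$$Z_i'=N_i^{-1/2}\Big(\sum_{\ell\le\tau_i}X'_{i,\ell}+\sqrt{N_i-k_{\tau_i}}\;G_i\Big).$$

The vector $Z'$ has the law of the $z$-scores on a Gaussian instance under a randomized candidate rule. That rule samples each actual block from its conditional law given the Gaussian block sum, and then chooses candidates as usual. By Remark 1, Theorem 1 applies to $Z'$.

Now condition on the lottery draws, on all blocks that were read, and on their Gaussian partners. The coordinates of $Z$ are then independent, as are those of $Z'$. Each $Z'_i$ is normal with variance at least $3/4$. Applying Berry–Esseen to the unread rewards, the conditional Kolmogorov distance between $Z_i$ and $Z'_i$ is at most
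$$C N_i^{-1/2}\Big(\beta+\sum_{\ell\le\tau_i}|X_{i,\ell}-X'_{i,\ell}|\Big).\tag{8}$$
For a regular test, replacing one coordinate changes the rejection probability by at most twice this amount.

To bound the expectation of (8), condition instead on the whole tableau and all Gaussian partners. An arm active in phase $\ell$ has count at least $\bar n_\ell$, unless it is cut in some phase $\ell'\ge\ell$. Thus, conditionally,
$$\mathbb E[N_i^{-s};\,\tau_i\ge\ell]\le\bar n_\ell^{-s}+\sum_{\ell'\ge\ell}2q_{\ell'}(4k_{\ell'})^{-s}\le5\Lambda\,\bar n_\ell^{-s}.$$
For either value of $s$, this implies $\mathbb E[N_i^{-1/2};\,\tau_i\ge\ell]\le5(hB^{\ell-1})^{-1/2}$. Summing over $\ell$, the expectation of (8) is $O(\beta/\sqrt h)$. Since $h\ge\sqrt{T/K}$, the first claim follows.

For $t$-statistics, let the constants depend on $\sigma_0$. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$, the sample mean and variance of the first $n$ rewards of arm $i$ are accurate to $C\sqrt{\log T/n}$ for all $n\le T$. On this event, the $t$-statistic differs from $Z_i$ by at most $C\log T/\sqrt{N_i}$, provided $N_i\ge C\log T$.

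Under the conditioning used for (8), the $t$-statistics are still independent, and each $Z_i'$ has a bounded density. So studentizing adds to (8) at most $C\log T/\sqrt{N_i}$, plus the conditional probability of the exceptional event. For smaller $N_i$ this bound is trivial. Taking expectations and summing over the $d$ arms completes the proof. ∎
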